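# Learning from Calibration Counts: Ties Determine Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal score may use the label counts of the sample on which it is then calibrated. The known validity criterion for such reuse requires class weights that do not increase with the count, which is the wrong direction for learning class frequencies. We determine how efficient valid reuse can be with $n$ calibration labels, a large number $K$ of classes, and a classifier that is correct up to unknown class biases. The answer depends on whether scores may tie. Adding exponential noise and rounding to a randomly shifted grid makes any count rule of bounded sensitivity valid at the nominal rank, under every exchangeable law. This attains the minimax excess size $K/n$. Without ties, no valid rule at the nominal rank is consistent, however it uses counts, pooled features, and randomization. For $K\le n\le K^4$, raising the rank by $s$ gives optimal excess size of order $\min\{1,K^2/s^2\}+s/n$, so the best level correction leaves $(K/n)^{2/3}$. The upper end of this range is sharp.

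## 1 Introduction

Chopra (2026) asks when calibration counts can enter a score without breaking coverage, and whether doing so yields smaller prediction sets. For a common multiplicative weight, that paper proves that universal validity holds exactly when the weight is nonincreasing in the count, provided $K\alpha\ge1$. On efficiency it gives two examples with opposite outcomes and a search that resolves no gain. Learning a class prior calls for increasing weights. It remained open whether any valid rule can learn the prior, and at what cost.

We answer this for all count rules, including coupled, randomized, and transductive ones. Theorem 1 shows that a small random perturbation followed by rounding makes increasing weights valid. The calibration step is unchanged, and the resulting rule is minimax optimal in rate among all valid prediction sets.

The rounding cannot be dispensed with. Theorem 2 shows that a rule without ties needs about $K/\sigma$ extra calibration ranks to learn class frequencies to relative accuracy $\sigma$. At the nominal rank it is inconsistent. At its best rank it is polynomially less efficient than sample splitting. Random tie-breaking is usually treated as a harmless convention in conformal prediction, but under count reuse it changes the minimax rate.

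The lower bounds assume no stability, smoothness, or privacy of the rule. A short calculation shows where the cost $K/\sigma$ comes from. We then give the validity criterion, the efficiency theorem, and the proof of the tie-free lower bounds. The appendices contain regularity estimates and the remaining bounds.

## 2 An urn without features

Suppose there are no features and the class probabilities are drawn from $\operatorname{Dir}(a,\dots,a)$. A rule sees the counts $c$ and excludes a set $E$ of classes. If $c(E)$ calibration labels fall in $E$, the next label is missed with conditional probability
$$
\frac{c(E)+a|E|}{n+Ka}.
$$
Write $\mathbb E|E|/K=\alpha+g$, so that $g$ is the gain over ignoring the counts. Miscoverage at most $\alpha$ forces
$$
\mathbb E\,c(E)\le \alpha n-Kag .
$$
The frequencies differ by a relative amount $\sigma=a^{-1/2}$. A gain of order $\sigma$ therefore requires rejecting about $K/\sigma$ fewer calibration rows than the nominal $\alpha n$.

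With distinct scores, the number of rejected calibration rows is fixed by the rank. Extra ranks needed for one population are then paid in every population. With ties, that number falls automatically when scores crowd near the threshold. The theorems below make both effects precise.

## 3 Setup and a validity criterion for increasing weights

**Permitted information.** There are $n$ calibration pairs $(X_i,Y_i)$ and a target $(X_*,Y_*)$, with labels in $[K]$. Put $m=n+1$ and $\lambda=n/K$. Let $c$ be the vector of calibration label counts, and let $N=c+e_{Y_*}$.

A *count rule* assigns a real score $S_i(h;c)$ to each row $i$ and label $h$. The scores are measurable functions of $c$, the features of all $m$ rows, a shared random variable $\omega$, and iid row variables $\omega_i$. They permute with the rows. The randomization is independent of the data and contains no further labeled observations. Features of additional iid queries may be placed in $\omega$. This covers transport pipelines such as Conf-OT (Silva-Rodríguez et al., 2025) at any number of cycles.

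**Ranks and ties.** For a fixed rank $k\le m$, the prediction set is
$$
\widehat C=\bigl\{h:\ \#\{i\le n:S_i(Y_i;c)<S_*(h;c)\}<k\bigr\}.
$$
The nominal rank is $k_\alpha=\lceil m(1-\alpha)\rceil$. Ties count in favor of inclusion, as in Chopra (2026).

**Theorem 1 (Validity by randomized rounding).** *Suppose that for a constant $\Delta>0$, every row $i$, every $c$, and all $j\ne h$ with $c_h\ge1$,*
$$
S_i(j;c+e_j-e_h)\ge S_i(j;c)-\Delta. \tag{1}
$$
*Draw a standard exponential $Z_i$ for each row and one shared $U\sim\operatorname{Unif}[0,1]$, all independently. Then the scores*
$$
\widetilde S_i(h;c)=\left\lfloor \frac{S_i(h;c)+\Delta Z_i}{3\Delta}+U\right\rfloor \tag{2}
$$
*give coverage at least $k/m$ under every exchangeable law.*

*Proof.* The case $k=m$ is trivial. The leave-self-out scores $S_i^\circ=S_i(Y_i;N-e_{Y_i})$ are exchangeable over all $m$ rows. The target has $S_*(Y_*;c)=S_*^\circ$. Applying (1) at $N-e_{Y_i}$ gives $S_i(Y_i;c)\ge S_i^\circ-\Delta$ for each calibration row.

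Let $T$ be the $k$th smallest value of $S_i^\circ+\Delta Z_i$ over $i\le n$, and put $u=(T-\Delta)/(3\Delta)+U$. The $k$th smallest rounded calibration score is at least $\lfloor u\rfloor$. Excluding the true label therefore requires its rounded score to be at least $\lfloor u\rfloor+1=u+U'$. Here $U'$ is uniform on $(0,1]$ and independent of all the $S_i^\circ$ and $Z_i$.

With $y=(T-S_*^\circ)/\Delta$, exclusion thus implies $Z_*\ge y-1+3U'$. Conditional on $y$, this event has probability at most
$$
\min\{1,\ e^{1-y}\,\mathbb Ee^{-3U'}\}\le\min\{1,e^{-y}\}=\Pr\{Z_*>y\mid y\},
$$
because $\mathbb Ee^{-3U'}\le1/3$. Finally, $\Pr\{S_*^\circ+\Delta Z_*>T\}\le1-k/m$ by exchangeability. ∎

**Quantifiers.** The transfer criterion of Chopra (2026) is (1) with $\Delta=0$, where no perturbation is needed. Theorem 1 tolerates any bounded violation, with a perturbation of the same order. Its guarantee averages over $Z$ and $U$, so it does not conflict with that paper's converses for fixed maps.

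## 4 Efficiency depends on ties

**The population.** Fix $\alpha\in(0,1)$ and a density $f$ of mean one, continuous and positive on its support, a compact interval $J\subset(0,\infty)$. The features $X=(x_1,\dots,x_K)$ are exponentiated logits with law $\mu=f^{\otimes K}$. The classifier is correct up to unknown class biases $b_h>0$:
$$
\eta(h\mid x)=\frac{b_hx_h}{\sum_jb_jx_j}.
$$
This is the setting of logit adjustment (Menon et al., 2021). Each positive label marginal $\pi$ determines exactly one such posterior $\eta_\pi$, by Lemma 7. The map $\pi\mapsto\eta_\pi$ is the population form of converged transport to a class prior. Write $P_\pi$ for the joint law, and put
$$
v_\pi(x,h)=K\eta_\pi(h\mid x),\qquad 
\Pi=\Bigl\{\pi>0:\ K\sum_h(\pi_h-1/K)^2\le\delta_0^2\Bigr\}.
$$
The small constant $\delta_0$, and all constants implied by $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $\alpha$ and $f$.

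**Excess size.** The smallest set with coverage $1-\alpha$ is $C_\pi=\{h:v_\pi(X_*,h)\ge t_\pi\}$, where $P_\pi\{v_\pi(X,Y)<t_\pi\}=\alpha$ (Sadinle et al., 2019). Define
$$
\mathcal E=\sup_{\pi\in\Pi}\frac{\mathbb E|\widehat C|-\mathbb E|C_\pi|}{K},\qquad
\operatorname{Reg}(\pi)=\frac1K\,\mathbb E\sum_{h\in\widehat C\triangle C_\pi}\left|\frac{v_\pi(X_*,h)}{t_\pi}-1\right| .
$$
Expanding the second definition gives
$$
\frac{\mathbb E|\widehat C|-\mathbb E|C_\pi|}{K}=\operatorname{Reg}(\pi)+\frac{\Pr\{Y_*\in\widehat C\}-(1-\alpha)}{t_\pi}. \tag{3}
$$
Both terms are nonnegative for a valid procedure.

A count rule is *tie-free* if, for each $c$ and iid features from $\mu$, scores in different rows are almost surely different. Every rule becomes tie-free after random tie-breaking.

In the next theorem, the lower bounds require coverage $1-\alpha$ only under iid laws with feature marginal $\mu$. The upper bounds are attained by rules valid under every exchangeable law on $J^K\times[K]$.

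**Theorem 2 (Optimal efficiency of count reuse).** *There is $K_0=K_0(\alpha,f)$ such that the following hold for $n\ge K\ge K_0$.*

*(a) Every valid prediction set, with any use of the $n$ labeled pairs, has $\mathcal E\gtrsim K/n$. A valid count rule of the form (2) has $\mathcal E\lesssim K/n$ at the nominal rank.*

*(b) Every valid tie-free count rule with rank $k\le k_\alpha$ has $\mathcal E\gtrsim1$.*

*(c) Suppose $n\le K^4$ and $0\le s\le m-k_\alpha$. Over valid tie-free count rules of rank $k_\alpha+s$,*
$$
\inf\mathcal E\ \asymp\ \min\Bigl\{1,\frac{K^2}{s^2}\Bigr\}+\frac sn. \tag{4}
$$
*The infimum over all ranks is of order $(K/n)^{2/3}$.*

Section 5 proves (b) and the lower bound in (c). Appendix B proves (a) and the upper bound in (c).

| Valid procedures, $K\le n\le K^4$ | Optimal order of $\mathcal E$ |
|---|---|
| All prediction sets | $K/n$ |
| Count rules, nominal rank, ties kept | $K/n$ |
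| Tie-free count rules, best rank | $(K/n)^{2/3}$ |
| Tie-free count rules, nominal rank | $1$ |

**What this settles.** Valid count reuse can learn class frequencies at the optimal rate with one fit and ordinary calibration. Without ties, no choice of weights, transport scheme, noise, or fixed level correction reaches that rate in the stated range. Sample splitting does reach it (Appendix B). The restriction $n\le K^4$ is needed: Appendix C uses pooled features to beat $(K/n)^{2/3}$ whenever $n/K^4\to\infty$.

## 5 Why must a tie-free rule pay?

Throughout this section the rule is tie-free. Let $F$ be the set of the $(n-k)_+$ calibration rows with the largest true-label scores. Its cardinality does not depend on the population.

### 5.1 Exchanging the target with a calibration row

Suppose the rows are iid from a mixture $(1-\gamma)Q'+\gamma\,\mu\otimes r$ with label marginal $\pi$, where $Q'$ has feature marginal $\mu$. Call a row *free* if it comes from the second component. Let $D_h$ count the free calibration rows with label $h$, and put
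$$
\zeta_h=\frac{m\gamma r_h}{D_h+1}.
$$

**Lemma 3.** *Fix a measurable set $G$ of feature–label pairs, and let $O=\{i\le n:(X_i,Y_i)\in G\}$. Let $p_G$ be the probability that exactly one of the events $Y_*\notin\widehat C$ and $(X_*,Y_*)\in G$ occurs. Then*
$$
-\frac{2K}m\ \le\ p_G-\frac1m\,\mathbb E\sum_{i\in F\triangle O}\zeta_{Y_i}\ \le\ \frac{2K}m+\sum_h\pi_h(1-\gamma r_h)^n .
$$

*Proof.* For each class $h$ present among the $m$ rows, score all rows at the counts $N-e_h$. Let $u_h$ count the rows of class $h$ that have exactly one of two properties: their true score is among the $m-k$ largest, or their pair lies in $G$. Each $u_h$ is a symmetric function of the rows, and exchangeability gives $p_G=m^{-1}\mathbb E\sum_hu_h$.

Classes with no free row contribute between zero and $\sum_h\pi_h(1-\gamma r_h)^n$. For every other class, divide $u_h$ equally among its free rows. By exchangeability, these classes contribute
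$$
\mathbb E\left[\mathbf 1\{\text{the target is free}\}\,\frac{u_{Y_*}}{D_{Y_*}+1}\right].
$$
Condition on everything except the label and component of the target. Both components have feature marginal $\mu$, so the target is free with label $h$ with probability $\gamma r_h$. In that case $N-e_h=c$, and the top $m-k$ rows consist of $F$ and at most one more row. Hence $u_h$ is within two of the number of class $h$ rows in $F\triangle O$. The total error is at most $2\sum_h\mathbb E[\gamma r_h/(D_h+1)]\le2K/m$. ∎

The first consequence is that an accurate rule turns extra ranks into overcoverage.

**Lemma 4.** *Under $P_\pi$ with $\pi\in\Pi$, put $R=\operatorname{Reg}(\pi)$ and $O=\{i\le n:v_\pi(X_i,Y_i)<t_\pi\}$. Then*
$$
\frac{\mathbb E|F\triangle O|}{n}\lesssim\sqrt R+\frac1\lambda,\qquad
\frac km-\Pr\{Y_*\in\widehat C\}\lesssim\frac1\lambda+\frac{R^{1/4}}{\sqrt\lambda}.
$$

*Proof.* Lemma 7 gives $\eta_\pi(h\mid x)\ge\pi_h/B$ for a constant $B$. So Lemma 3 applies with $r=\pi$ and $\gamma=1/(2B)$, and its error terms are $O(1/\lambda)$.

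Given row $i$ and its component, $D_{Y_i}$ equals $D'$ or $D'+1$, where $D'\sim\operatorname{Bin}(n-1,p)$ and $p=\gamma\pi_{Y_i}$. Use
$$
\mathbb E\prod_{l=1}^j\frac1{D'+l}\le(np)^{-j},\qquad
\frac1{(d+1)^2}\le\frac1{(d+1)(d+2)}+\frac3{(d+1)(d+2)(d+3)},
$$
and Jensen's inequality. The conditional mean of $\zeta_{Y_i}$ lies between $1-2/(np)$ and $m/n$. Its conditional second moment is at most $(m/n)^2(1+3/(np))$. Averaging over the label gives $\mathbb E(\zeta_{Y_i}-1)^2\lesssim1/\lambda$.

Take $G=\{v_\pi<t_\pi\}$. Split according to whether $|v_\pi/t_\pi-1|\le y$ and use Lemma 7(ii). This gives $p_G\lesssim y+R/y$ for $0<y\le1$, so $p_G\lesssim\sqrt R$. Since $1\le2\zeta+4(\zeta-1)^2$, Lemma 3 yields the first claim.

For the second claim, apply Lemma 3 with the empty set and write
$$
\sum_{i\in F}\zeta_{Y_i}\le|F|+\sum_{i\in O}(\zeta_{Y_i}-1)+\sum_{i\in F\triangle O}|\zeta_{Y_i}-1|.
$$
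The middle term has expectation at most one. Cauchy–Schwarz and the first claim bound the last term. ∎

### 5.2 Accurate rules undercover on another population

**Proposition 5.** *There is $\kappa=\kappa(\alpha,f)>0$ with the following property. Consider a sequence of problems and numbers $\sigma$ with*
$$
\sigma\to0,\qquad K\sigma\to\infty,\qquad\lambda\sigma^3\to\infty. \tag{5}
$$
*Suppose tie-free count rules of rank $k$ satisfy $\sup_{\Pi}\operatorname{Reg}=o(\sigma^2)$. Then there are iid laws with feature marginal $\mu$ under which*
$$
\Pr\{Y_*\notin\widehat C\}\ge1-\frac km+\frac{\kappa-o(1)}{\lambda\sigma}.
$$

The proof occupies this subsection. We keep both marginals of $P_\pi$ but move most true labels close to the decision boundary, where the problem resembles Section 2. The main difficulty is that the rule could try to detect this change by comparing the counts with the pooled features.

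**The hard laws.** Put $A_h(x)=Kx_h/\sum_jx_j$, which equals $v_\pi(x,h)$ at uniform $\pi$. Let $\bar t$ be the corresponding oracle threshold. By Lemma 7, it tends to the point $t_0$ defined by $\int_{u<t_0}uf(u)\,du=\alpha$.

Set $\gamma=\min\{\alpha,1-\alpha\}/2$. For independent $\xi\sim N(0,1)$ and $U\sim\operatorname{Unif}[0,1]$, define $z$ and $\kappa$ by
$$
(1-\gamma)\Pr\{\xi<z+U\}+\gamma\Pr\{x_1<t_0\}=\alpha,\qquad
\kappa=-(1-\gamma)\,\mathbb E[\xi\mathbf 1\{\xi<z+U\}]>0. \tag{6}
$$
Call class $h$ *borderline* at $x$ if $A_h(x)/\bar t\in[1-\sigma(z+1),\,1-\sigma z]$. Let $\ell(x)$ count the borderline classes, and put $\bar\ell=\mathbb E\ell(X)$. Let $q(\cdot\mid x)$ be uniform on these classes if $\ell(x)\ge\bar\ell/2$, and uniform on $[K]$ otherwise. The vector $q(\cdot\mid X)$ is exchangeable, and Lemma 8 gives $q\lesssim1/(K\sigma)$.

Draw $r\sim\operatorname{Dir}(a,\dots,a)$ with $a=\gamma^2/\sigma^2$. Let $Q_r$ have feature marginal $\mu$ and posterior
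$$
Q_r(h\mid x)=(1-\gamma)q(h\mid x)+\gamma r_h .
$$
Its label marginal $\pi$ satisfies
$$
p_h:=K\pi_h=1+\sigma\xi_h\ge1-\gamma,\qquad \xi_h=\sqrt a\,(Kr_h-1).
$$
We have $\mathbb E\xi_h^2\le1$, so $\pi\in\Pi$ with probability tending to one. The gamma representation of $r$ shows that the empirical law of the $\xi_h$ tends to $N(0,1)$.

Let $\mathsf P$ and $\mathsf Q$ denote the experiments that first draw $r$ and then draw iid rows from $P_\pi$ and $Q_r$, respectively.

**Dirichlet moments.** Under $\mathsf Q$, let $n_0=\sum_hD_h\sim\operatorname{Bin}(n,\gamma)$, and put
$$
y_h=\frac{a-1}{D_h+a-1},\qquad\theta=\frac{Ka-1}{n_0+Ka-1}.
$$
Given $n_0$, the mass function of $D$ is $\prod_h\binom{D_h+a-1}{D_h}\big/\binom{n_0+Ka-1}{n_0}$. Multiplication by $y_h$ lowers the $h$th parameter in the numerator by one. Lowering parameters once or twice and summing over $D$ gives
$$
\mathbb E[y_h\mid n_0]=\theta,\qquad
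\operatorname{Var}(y_h\mid n_0)\le\frac{\theta^2}{a-2},\qquad
\operatorname{Cov}(y_h,y_j\mid n_0)\le0\quad(j\ne h). \tag{7}
$$
For the variance we used $y_h^2\le\frac{a-1}{a-2}\,y_h\,\frac{a-2}{D_h+a-2}$. The event $\Omega=\{n_0\ge\gamma n/2\}$ fails with probability exponentially small in $n$. On $\Omega$ we have $\theta\lesssim a/\lambda\to0$.

**Lemma 6 (The change cannot be reliably detected).** *Consider events determined by the features, the counts, and the randomization. If their $\mathsf P$-probability tends to zero, so does their $\mathsf Q$-probability.*

*Proof.* The target's features and the randomization are independent of $(X_{1:n},c)$, so it suffices to compare this pair. Its two marginals are the same under $\mathsf P$ and $\mathsf Q$. Let $\mathsf R$ be their product.

*From $\mathsf P$ to $\mathsf R$.* Fix $\pi$. The likelihood ratio of $(X_{1:n},c)$ under $P_\pi$, relative to independent features and labels, is a normalized permanent:
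$$
L=\frac{\operatorname{per}W}{n!},\qquad W_{ij}=\frac{\eta_\pi(Y_j\mid X_i)}{\pi_{Y_j}}\in[1/B,B].
$$
Under independence, $W_{ij}-1$ has mean zero given either argument. Let $u_i$, $u_j'$, and $\bar u$ be its row, column, and grand means. The second moments of $u_i$ and $u_j'$ are $O(1/n)$, and that of $\bar u$ is $O(1/n^2)$. The matrix $M_{ij}=W_{ij}-u_i-u'_j+\bar u$ has all row and column sums equal to $n$. By Hoeffding's inequality, it is positive with probability tending to one.

Every positive square matrix can be written $W_{ij}=g_iM^*_{ij}g'_j$ with $g,g'>0$ and $M^*/n$ doubly stochastic (Sinkhorn, 1964). A doubly stochastic matrix has permanent at least $n!/n^n$ (Egorychev, 1981; Falikman, 1981). Hence $L\ge\prod_ig_i\prod_jg'_j$. When $M$ is positive, Gibbs' inequality and $\log x\ge1-1/x$ give
$$
\begin{aligned}
\log L&\ge\frac1n\sum_{ij}M_{ij}\log\frac{W_{ij}}{M^*_{ij}}
\ge\frac1n\sum_{ij}M_{ij}\log\frac{W_{ij}}{M_{ij}}\\
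&\ge\frac1n\sum_{ij}\bigl[(W_{ij}-M_{ij})-B(W_{ij}-M_{ij})^2\bigr]\\
&\ge n\bar u-3B\Bigl(\sum_iu_i^2+\sum_j(u_j')^2+n\bar u^2\Bigr).
\end{aligned}
$$
The last expression is bounded in probability, uniformly in $\pi$. Averaging over the prior, every event $E$ and every $\delta>0$ satisfy $\mathsf R(E)\le\Pr\{L<\delta\}+\mathsf P(E)/\delta$, with the first probability computed under independence. So $\mathsf P(E)\to0$ implies $\mathsf R(E)\to0$.

*From $\mathsf R$ to $\mathsf Q$.* By Pinsker's inequality, it suffices to show that the mutual information $I(X_{1:n};c)$ tends to zero under $\mathsf Q$. Let $\mathcal H_i$ record the other calibration features, which calibration rows are free, and the labels of the other nonfree calibration rows. This record is independent of $X_i$, so the chain rule gives
$$
I(X_{1:n};c)\le\sum_iI(X_i;c\mid\mathcal H_i).
$$
The conditional information is zero if row $i$ is free, and it never exceeds $\log K$. We may therefore work on $\Omega$ with row $i$ nonfree.

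Observing $c$ is then equivalent to observing $d=D+e_{Y_i}$. Put $\phi_h=d_h/(d_h+a-1)$, and let $\bar\phi$ be its average over classes. From the mass function of $D$, the likelihood ratio of $d$ given $X_i=x$ to its marginal is $\sum_hq(h\mid x)\phi_h/\bar\phi$. Bound relative entropy by chi-squared divergence. Since $q(\cdot\mid X)$ is exchangeable and $\mathbb Eq(h\mid X)^2\lesssim1/(K^2\sigma)$, the information is at most a constant times
$$
\frac1{K\sigma}\,\mathbb E\Lambda,\qquad \Lambda=\frac{K^{-1}\sum_h(\phi_h-\bar\phi)^2}{\bar\phi^2}\le K .
$$
We have $0\le\phi_h-(1-y_h)\le y_h/a$. If the average of the $y_h$ is at most $1/2$, then
$$
\Lambda\lesssim K^{-1}\sum_h\bigl[(y_h-\theta)^2+y_h^2/a^2\bigr].
$$
By (7) and Chebyshev's inequality, that average exceeds $1/2$ with probability $O(\theta^2/(aK))$. Thus $\mathbb E\Lambda\lesssim\theta^2/a\lesssim1/(\lambda\sigma)^2$. Summing over $i$ gives $I(X_{1:n};c)\lesssim1/(\lambda\sigma^3)+o(1)$, which tends to zero. ∎

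*Proof of Proposition 5.*

**Step 1: three nearly equal rejection regions.** Put $\bar q=(1-\gamma)q+\gamma/K$. The law with feature marginal $\mu$ and posterior $\bar q$ is within $o_p(1)$ of $Q_r$ in total variation. Draw $(X,Y)$ from it, independently of $r$. By symmetry, $Y$ is uniform and independent of $A_Y(X)$. Consider the scaled gap
$$
\sigma^{-1}\bigl(p_YA_Y(X)/\bar t-1\bigr). \tag{8}
$$
By Lemma 8, on the $q$ component it converges in law to $\xi-z-U$, jointly with $\xi_Y\to\xi$. On the uniform component it diverges in absolute value, with the sign of $A_Y(X)-\bar t$.

Let $O=\{i\le n:p_{Y_i}A_{Y_i}(X_i)<\bar t\}$. These limits, the convergence of the empirical law of the $\xi_h$, and (6) show that $|O|/n\to\alpha$ in $\mathsf Q$-probability.

For $G\subseteq[n]\times[K]$, write $\|G\|=n^{-1}\sum_{(i,h)\in G}\bar q(h\mid X_i)$. Define
$$
G^{\rm or}=\{v_\pi(X_i,h)<t_\pi\},\quad
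G^\pi=\{p_hA_h(X_i)<\bar t\},\quad
G^{c}=\{(c_h/\lambda)A_h(X_i)<\bar t\}.
$$
Under both $\mathsf P$ and $\mathsf Q$,
$$
\|G^{\rm or}\triangle G^\pi\|+\|G^\pi\triangle G^{c}\|=o_p(1). \tag{9}
$$
The first term vanishes by Lemma 8(ii), since (8) has no limiting mass at zero. For the second, $\mathbb E(c_h/\lambda-p_h)^2\le1/\lambda=o(\sigma^2)$. The same reasoning therefore applies outside a vanishing fraction of classes. Those classes have vanishing weight, because the vector $n^{-1}\sum_i\bar q(\cdot\mid X_i)$ has expected $\ell^1$ distance at most $\lambda^{-1/2}$ from uniform.

**Step 2: under $\mathsf Q$, the rule rejects nearly the rows $O$.** Put $G_\tau=\{(i,h):S_i(h;c)>\tau\}$. Condition on $r$, all features, and the randomization. The calibration labels are then independent. For a fixed set $G$, let $\operatorname{hit}(G)=\#\{i:(i,Y_i)\in G\}$, and let $\operatorname{mean}(G)$ be its conditional mean. Chernoff's bound gives
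$$
\Pr\{\operatorname{hit}\ge2\operatorname{mean}+x\}\le e^{-x},\qquad
\Pr\{\operatorname{mean}\ge2\operatorname{hit}+2x\}\le e^{-x}.
$$
As $\tau$ and $c$ range over all values, $G_\tau$ takes at most $(nK+1)\binom{n+K}{K}=e^{O(K\log\lambda)}$ values, and $K\log\lambda=o(n\sigma)$. So in either experiment, with probability tending to one, all the sets $G_\tau\triangle G^{\rm or}$ and $G_\tau\triangle G^\pi$ satisfy
$$
\operatorname{hit}\le2\operatorname{mean}+o(n\sigma),\qquad
\operatorname{mean}\le2\operatorname{hit}+o(n\sigma). \tag{10}
$$

Lemma 4 and the regret assumption force $k/n\to1-\alpha$. Under $\mathsf P$, they also give $\operatorname{hit}(G_T\triangle G^{\rm or})=o_p(n\sigma)$, where $T$ is the calibration threshold. Since $\eta_\pi\gtrsim1/K$ and $\bar q\lesssim1/(K\sigma)$, the second inequality in (10) gives $\|G_T\triangle G^{\rm or}\|=o_p(1)$. By (9),
$$
\min_\tau\|G_\tau\triangle G^{c}\|=o_p(1).
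$$
This statistic depends only on the features, counts, and randomization. By Lemma 6, it is also $o_p(1)$ under $\mathsf Q$.

Now work under $\mathsf Q$ and take a minimizing $\tau$. By (9) and the first inequality in (10), the set $F'=\{i\le n:S_i(Y_i;c)>\tau\}$ differs from $O$ in $o_p(n)$ rows. The sets $F$ and $F'$ are nested, and both have size $\alpha n+o_p(n)$. Consequently
$$
\mathsf Q\{1\in F\triangle O\}=\mathbb E|F\triangle O|/n\to0. \tag{11}
$$

**Step 3: the coverage deficit.** Given the features, calibration labels, components, and randomization, $r$ has law $\operatorname{Dir}(a+D)$. Apply Lemma 3 with $G=\varnothing$ and average over $r$. Since $(D_h+a)/(D_h+1)\ge1+y_h$,
$$
\mathsf Q\{Y_*\notin\widehat C\}\ge\mathbb E\Bigl[\mathbf 1_\Omega\sum_{i\in F}\frac{\gamma(1+y_{Y_i})}{n_0+Ka}\Bigr]-\frac2\lambda. \tag{12}
$$
Write $1+y_h=(1+\theta)+\theta\epsilon_h/\sqrt a$, where $\epsilon_h=\sqrt a\,(y_h/\theta-1)$.

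For the first part, use
$$
\frac{1+\theta}{n_0+Ka}\ge\frac{1-\theta^2}{n_0+1},\qquad
\mathbb E\frac{\gamma}{n_0+1}=\frac{1-(1-\gamma)^m}{m}.
$$
Because $|F|=n-k$, its contribution to (12) is at least $1-k/m-O(1/n+a^2/\lambda^2)$. By (5), the error is $o(1/(\lambda\sigma))$.

By exchangeability, the second part contributes
$$
\frac1{\lambda\sigma}\,\mathbb E\bigl[\beta\,\epsilon_{Y_1}\mathbf 1\{1\in F\}\bigr],\qquad
\beta=\mathbf 1_\Omega\,\frac{\lambda\sigma\,\gamma n\theta}{\sqrt a\,(n_0+Ka)}. \tag{13}
$$
The factor $\beta$ is bounded and tends to one in probability. Binomial concentration gives
$$
\theta/y_h=Kr_h+O_p(\lambda^{-1/2}+a/\lambda+1/a)=1+\xi_h/\sqrt a+o_p(a^{-1/2}).
$$
Thus $\epsilon_h+\xi_h\to0$ in probability. By (7) it is bounded in $L^2$, so it also tends to zero in $L^1$.

To pass from a fixed class to $Y_1$, note that $\mathbb E[K\sum_h(c_h/n-1/K)^2]\le\sigma^2+1/\lambda$. If variables $g_h$ are symmetric in the calibration rows and have bounded second moments, Cauchy–Schwarz gives
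$$
\mathbb Eg_{Y_1}=\mathbb E\sum_h\frac{c_h}{n}g_h=\frac1K\sum_h\mathbb Eg_h+o(1).
$$
Hence $\mathbb E|\epsilon_{Y_1}+\xi_{Y_1}|\to0$, and $\xi_{Y_1}$ is asymptotically uniformly integrable. By (11), the expectation in (13) equals $-\mathbb E[\xi_{Y_1}\mathbf 1\{1\in O\}]+o(1)$. By Step 1 and (6), this tends to $\kappa$.

The claimed bound therefore holds on average over $r$, and so it holds for some $Q_r$. ∎

### 5.3 Proof of the tie-free lower bounds

For a valid rule of rank $k_\alpha+s$, (3) gives $\operatorname{Reg}\le\mathcal E$. Also $1-k/m\ge\alpha-(s+1)/m$. Proposition 5 thus shows that, along any sequence satisfying (5),
$$
\mathcal E=o(\sigma^2)\quad\Longrightarrow\quad s+1\ge(\kappa-o(1))\,K/\sigma. \tag{14}
$$

If (b) fails, there is a sequence of valid tie-free rules with $K\to\infty$, $s\le0$, and $\mathcal E\to0$. Part (a) forces $\lambda\to\infty$. Letting $\sigma\to0$ sufficiently slowly contradicts (14).

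For (c), put $\sigma_0=\min\{1,K/s\}$ and $\psi=\sigma_0^2+s/n$. Either $s/n\ge\lambda^{-2/3}$ or $\sigma_0\ge\lambda^{-1/3}$, so $\psi\ge\lambda^{-2/3}$. Suppose $\mathcal E=o(\psi)$ along a sequence. Again $\lambda\to\infty$. Lemma 4 and (3) give
$$
s/n\lesssim\mathcal E+\lambda^{-1}+\mathcal E^{1/4}\lambda^{-1/2}=o(\psi).
$$
It follows that $\psi\sim\sigma_0^2$. It also follows that $\lambda\sigma_0^3\to\infty$, since this quantity equals either $\lambda$ or $\sigma_0^2/(s/n)$.

Choose $\sigma=o(\sigma_0)$ with $\mathcal E=o(\sigma^2)$ and $\lambda\sigma^3\to\infty$. Since $n\le K^4$, we have $K\sigma\ge\lambda^{1/3}\sigma\to\infty$. Now (14) contradicts $s\le K/\sigma_0$. This proves the lower bound in (4). Taking $s\asymp K^{2/3}n^{1/3}$ in (4), and using (b) for smaller ranks, gives the last assertion. ∎

## 6 Related work, limitations, and conclusion

The information model and the comparison with leave-self-out scores come from Chopra (2026). The underlying rank guarantee is classical (Shafer and Vovk, 2008). Ndiaye (2022) obtains validity from stability by building an outer set, which changes the calibration step. Theorem 1 uses the same kind of sensitivity bound but changes only the score. Papamichalis et al. (2026) round a split conformal threshold to a random grid for replicability. The role of our exponential noise is an instance of stochastic dominance under independent noise (Pomatto et al., 2020).

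**Level corrections and lower bounds.** Zeng et al. (2025) bound the coverage bias from tuning on calibration data, and Liang et al. (2026) repair data-dependent model selection. Wu et al. (2026) and Cho and Awan (2026) control full-data calibration through differential privacy. Our tie-free upper bound is their level correction applied to Laplace-perturbed counts (Dwork et al., 2006). Cho and Awan show that their coverage bound is sharp for a worst-case private mechanism. Theorem 2 instead constrains every valid tie-free rule, and shows that private counts are rate-optimal in that class even when privacy is not required.

The calculation in Section 2 is a Dirichlet form of the fingerprinting lemma of Steinke and Ullman (2017), following Bun et al. (2014). Normalized permanents like the one in Lemma 6 are studied by Harchaoui et al. (2024). The new steps in our lower bound are the concentration of labels at the boundary with both marginals fixed, and the treatment of rules that see the pooled features.

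**Limitations.** Theorem 1 is distribution-free, but the rates concern the stated family with bounded iid logits and sufficiently many classes. The lower-bound constants are not explicit. The rank is fixed in advance, so procedures that adapt it to the data fall outside parts (b) and (c). We make no empirical claims.

Within this scope, both questions about count reuse have definite answers. Increasing weights can be made valid, and they can then learn class frequencies at the optimal rate. Under ordinary calibration at the nominal rank, ties are necessary for this.

## Appendix A. Regularity of the population

Let $\nu=\mu\otimes\operatorname{Unif}[K]$, $w_\pi=\eta_\pi/\pi_h$, and $B=(\max J/\min J)^2$. The distribution function of $v_\pi(X,Y)$ under $P_\pi$ is
$$
H_\pi(t)=\int v_\pi\mathbf 1\{v_\pi<t\}\,d\nu .
$$
Fix $\rho>0$ with $[t_0-3\rho,t_0+3\rho]\subset J\cap[t_0/2,2t_0]$, and put $I=[t_0-2\rho,t_0+2\rho]$.

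**Lemma 7.** *Each positive $\pi$ determines a unique $\eta_\pi$. For small $\delta_0$ and large $K$, the following hold.*

*(i) We have $1/B\le w_\pi\le B$. With $d(x)=\sum_j(\pi'_j-\pi_j)w_\pi(x,j)$,*
$$
|w_{\pi'}-w_\pi|(x,h)\lesssim|d(x)|+\mathbb E_\mu|d|,\qquad
|v_{\pi'}-v_\pi|(x,h)\lesssim K|\pi'_h-\pi_h|+K\pi_h\|\pi'-\pi\|_1 .
$$

*(ii) For every $\pi$ and $h$, the law of $v_\pi(X,h)$ under $\mu$ is continuous, with density $O(1)$ on $[t_0/4,4t_0]$.*

*(iii) Let $\pi,\pi'\in\Pi$. If $|K\pi_h-1|\le2\delta_0$, that density is $\gtrsim1$ on $I$. The slope of $H_\pi$ is $\asymp1$ on $I$. Moreover $|t_\pi-t_0|\le\rho$, $|t_\pi-t_{\pi'}|\lesssim\|\pi-\pi'\|_1$, and $\bar t\to t_0$ as $K\to\infty$.*

*Proof.* The function $u\mapsto\mathbb E\log\sum_je^{u_j}x_j-\pi\cdot u$ is strictly convex and coercive modulo constants. Its minimizer gives the unique posterior with marginal $\pi$.

(i) The bounds on $w_\pi$ follow from $\eta_\pi(h\mid x)/\eta_\pi(h\mid x')\le B$. Write
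$$
w_{\pi'}(x,h)=\frac{g_hw_\pi(x,h)}{\sum_j\pi'_jg_jw_\pi(x,j)} .
$$
The marginal constraints say that $g$ is a fixed point of
$$
\Phi(g)_h=1\Big/\mathbb E\frac{w_\pi(X,h)}{\sum_j\pi'_jg_jw_\pi(X,j)} .
$$
An integral operator with kernel in $[1/B,B]$ contracts the distance $\operatorname{osc}\log(g/g')$ by a factor below one depending only on $B$ (Birkhoff, 1957). Here $\operatorname{osc}$ is the supremum minus the infimum. Reciprocals preserve this distance, so $\Phi$ is also a contraction.

Since $1+d\in[1/B,B]$ and $\mathbb Ew_\pi(X,h)=1$, we have $\operatorname{osc}\log\Phi(\mathbf 1)\lesssim\mathbb E|d|$. Contraction gives $\operatorname{osc}\log g\lesssim\mathbb E|d|$. Both estimates now follow from $|\log(w_{\pi'}/w_\pi)|\le\operatorname{osc}\log g+|\log(1+d)|$.

(ii) Condition on the other coordinates and use $\partial v_\pi/\partial x_h=v_\pi(1-v_\pi/K)/x_h$.

(iii) Suppose $|K\pi_h-1|\le2\delta_0$. With probability at least $1/2$, the other coordinates average within $\delta_0$ of one. On this event, (i) gives $v_\pi(x,h)=x_h+O(\delta_0)$. As $x_h$ crosses $J$, the value $v_\pi$ therefore crosses $I$ with bounded derivative. This proves the density lower bound.

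At least three quarters of the classes satisfy the condition, which gives the slope of $H_\pi$. Next, (i) gives $\int|v_\pi-x_h|\,d\nu\lesssim\|\pi-\mathbf 1/K\|_1+K^{-1/2}$, which locates $t_\pi$ and $\bar t$. Finally, (i) and (ii) give $\sup_I|H_\pi-H_{\pi'}|\lesssim\|\pi-\pi'\|_1$. The slope bound transfers this estimate to the thresholds. ∎

**Lemma 8.** *In the construction of Section 5.2, under (5):*

*(i) The density of $A_h(X)$ is uniformly bounded, and $\bar\ell\asymp K\sigma$. If $X\sim\mu$ and $Y\sim q(\cdot\mid X)$, then $(1-A_Y(X)/\bar t)/\sigma-z$ converges in law to $\operatorname{Unif}[0,1]$.*

*(ii) We have $t_\pi=\bar t+o_p(\sigma)$. For $X\sim\mu$ independent of $\pi$,*
$$
\max_h\left|\frac{v_\pi(X,h)}{p_hA_h(X)}-1\right|=o_p(\sigma).
$$

*Proof.* (i) For $j=1,2$, put $\Sigma=\sum_{l>j}x_l$ and $K'=K-\sum_{l\le j}u_l$. A change of variables shows that the density of $(A_1,\dots,A_j)$ at $u$ is
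$$
\mathbb E\Bigl[\frac{K\Sigma^j}{(K')^{j+1}}\prod_{l\le j}f\Bigl(\frac{\Sigma u_l}{K'}\Bigr)\Bigr].
$$
It is uniformly bounded, and it tends to $f(t_0)^j$ as $K\to\infty$ and each $u_l\to t_0$. Hence $\bar\ell\sim K\sigma t_0f(t_0)\to\infty$ and $\mathbb E\ell(\ell-1)\sim\bar\ell^2$. Thus $\ell/\bar\ell\to1$ in $L^2$.

The law of $(X,Y)$ is therefore within $o(1)$ in total variation of $\nu$ conditioned on being borderline. Under that conditional law, $A_Y$ is asymptotically uniform on the borderline interval.

(ii) Apply Lemma 7(i) with uniform base point. Then $d(x)=(\sigma/K)\sum_j\xi_jA_j(x)$. The $\xi_j$ have mean zero and nonpositive covariances, so $\mathbb Ed(x)^2\lesssim\sigma^2/K$. With $\tilde v=p_hA_h$, we obtain $|v_\pi/\tilde v-1|\le e(x)$ for all $h$, where $\mathbb Ee(X)^2\lesssim\sigma^2/K$. This proves the second claim.

For deterministic $t\in I$ and fixed $\varepsilon>0$,
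$$
|v_\pi\mathbf 1\{v_\pi<t\}-\tilde v\mathbf 1\{\tilde v<t\}|\lesssim e+\mathbf 1\{e>\varepsilon\sigma\}+\mathbf 1\{|\tilde v/t-1|\le2\varepsilon\sigma\}.
$$
The right side has mean $O(\sigma/\sqrt K+1/(\varepsilon^2K)+\varepsilon\sigma)$ under the prior and $\nu$. Let $\bar H$ denote $H_\pi$ at uniform $\pi$. Since $K\sigma\to\infty$ and $\varepsilon$ is arbitrary,
$$
H_\pi(t)=\frac1K\sum_hp_h\bar H(t/p_h)+o_p(\sigma).
$$
By the density formula, the derivative of $p\mapsto p\bar H(t/p)$ is bounded and tends to a constant as $(K,p,t)\to(\infty,1,t_0)$. Also $\sum_h(p_h-1)=0$ and $\mathbb E(p_h-1)^2\le\sigma^2$. The average therefore equals $\bar H(t)+o_p(\sigma)$ whenever $t\to t_0$. In particular,
$$
H_\pi(\bar t\pm\varepsilon\sigma)=\alpha\pm\varepsilon\sigma t_0f(t_0)+o_p(\sigma),
$$
which proves the first claim. ∎

## Appendix B. Attaining the rates, and the unrestricted lower bound

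**Lemma 9.** *Let $\pi\in\Pi$ and $k\le n$. Suppose $S_i(h;c)=-V_i(h)$, where $V_i(h)$ is a fixed function of $(X_i,\omega_i,h,c,\omega)$. Assume*
$$
|V_i(h)-v_\pi(X_i,h)|\le\delta_h+e_i,
$$
*where $\delta_h\ge0$ is determined by $(c,\omega)$ and $e_i\ge0$ is a fixed function of $\omega_i$. Put*
$$
\varepsilon^2=\frac1K\sum_h\mathbb E\delta_h^2+\mathbb Ee_1^2+\frac1\lambda+\Bigl(\frac kn-1+\alpha\Bigr)^2 .
$$
*If $T$ is the $k$th largest calibration value $V_i(Y_i)$, then $\mathbb E\min\{|T-t_\pi|,\rho\}^2\lesssim\varepsilon^2$ and $\operatorname{Reg}(\pi)\lesssim\varepsilon^2$.*

*Proof.* Let $\widehat H(u)$ be the fraction of calibration values below $u$. We compare it with $H_\pi$ in three steps.

Given the labels and $\omega$, the values within each class are iid. The Dvoretzky–Kiefer–Wolfowitz inequality, applied by class, bounds the uniform deviation of $\widehat H$ from its conditional mean by $O(\sum_h\sqrt{c_h}/n)=O(\lambda^{-1/2})$ in $L^2$. Replacing the class weights $c/n$ by $\pi$ costs $\|c/n-\pi\|_1$, which has the same order. Replacing $V$ by $v_\pi$ costs $O(\sum_h\pi_h\delta_h+\mathbb Ee_1)$ on $I$, by Lemma 7(i) and (ii).

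Since $K\sum_h\pi_h^2\le2$, we get $\mathbb E\sup_I|\widehat H-H_\pi|^2\lesssim\varepsilon^2$. Now $\widehat H(T)\le1-k/n<\widehat H(u)$ for every $u>T$. The slope bound for $H_\pi$ gives the first claim.

A label in $\widehat C\triangle C_\pi$ satisfies $|v_\pi(X_*,h)-t_\pi|\le\delta_h+e_*+|T-t_\pi|$. The right side is independent of $X_*$. By Lemma 7(ii), the conditional regret is at most a constant times its mean square over classes. The conditional regret is also always $O(1)$, which handles the event $|T-t_\pi|>\rho$. ∎

For an estimate $\widehat\pi$ and $V=v_{\widehat\pi}$, Lemma 7(i) allows
$$
K^{-1}\sum_h\delta_h^2\lesssim K\|\widehat\pi-\pi\|_2^2. \tag{15}
$$

**The rounded rule.** Take $\widehat\pi(c)=(c+\mathbf 1)/(n+K)$ and $S_i(h;c)=-v_{\widehat\pi(c)}(X_i,h)$. Then $K\mathbb E\|\widehat\pi-\pi\|_2^2\lesssim1/\lambda$. By Lemma 7(i), one count transfer changes every score by at most $\Delta$ in absolute value, where $\Delta$ is a constant multiple of $1/\lambda$.

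Apply (2) with rank $k_\alpha$. Theorem 1 gives validity. Put $V_i(h)=v_{\widehat\pi}(X_i,h)-\Delta Z_i$. The quantity $-3\Delta\widetilde S$ is within $3\Delta$ of $V$, so Lemma 9 gives $\operatorname{Reg}\lesssim1/\lambda$.

It remains to bound overcoverage. Let $T$ be the $k_\alpha$th largest calibration value of $V$. The rounded rule excludes the target whenever $V_*(Y_*)\le T-3\Delta$. The perturbed leave-self-out scores are exchangeable, distinct, and within $\Delta$ of $-V$, with equality at the target. Hence $\Pr\{V_*(Y_*)<T+\Delta\}\ge\alpha-1/m$, and
$$
\Pr\{Y_*\notin\widehat C\}\ge\alpha-1/m-\Pr\{|V_*(Y_*)-T|\le3\Delta\}.
$$
The target pair is independent of $(T,Z_*,c)$. By Lemma 9, $T+\Delta Z_*$ lies within $3\rho$ of $t_0$ except with probability $O(1/\lambda)$. Lemma 7(i) and (ii) then bound the last probability by $O(1/\lambda)$. Identity (3) gives $\mathcal E\lesssim K/n$.

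Sample splitting has the same bound. Apply Lemma 9 with the fitting half in the role of $\omega$, and note that the overcoverage is $O(1/n)$.

**The tie-free rule.** If $s<K$ or $k=m$, the right side of (4) is of order one, and the count-free score $-A_h(X_i)$ suffices. Otherwise add independent Laplace noise of scale $m/s$ to each count. Divide by $n$, project onto the simplex in Euclidean norm to obtain $\tilde\pi$, and put $\widehat\pi=(n\tilde\pi+\mathbf 1)/(n+K)$. The score $-v_{\widehat\pi}$ is tie-free by Lemma 7(ii).

Given the data, replacing $c$ by $N$ changes the density of the noisy counts by a factor between $e^{-s/m}$ and $e^{s/m}$. With $N$ in place of $c$, the scores are exchangeable. Under every exchangeable law, miscoverage is therefore at most
$$
e^{s/m}(\alpha-s/m)\le\alpha .
$$
Under $P_\pi$ the scores are also distinct, so miscoverage is at least $e^{-s/m}(1-k/m)\ge\alpha-O(s/n)$. Moreover $K\mathbb E\|\widehat\pi-\pi\|_2^2\lesssim1/\lambda+K^2/s^2$. Lemma 9, (15), and (3) give $\mathcal E\lesssim K^2/s^2+s/n$.

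**The lower bound in Theorem 2(a).** We use Assouad's method. Let $\sigma^2$ be a small constant multiple of $1/\lambda$. Pair the classes, and give each pair probabilities $(1+\sigma)/K$ and $(1-\sigma)/K$ in either order. An unpaired class receives $1/K$. This defines a hypercube in $\Pi$.

Let $\pi,\pi'$ differ in one pair. Lemma 7(i) gives $\chi^2(P_\pi\|P_{\pi'})\lesssim\sigma^2/K$, so the two samples are within total variation distance $1/2$. Let $h$ be the class of that pair with $K\pi_h=1+\sigma$. By Lemma 7,
$$
\frac{v_{\pi'}(x,h)}{t_{\pi'}}=\frac{v_\pi(x,h)}{t_\pi}\cdot\frac{1-\sigma}{1+\sigma}\,\bigl(1+O(\sigma/K)\bigr).
$$
The set where $v_\pi(x,h)/t_\pi\in[1+\sigma/2,1+\sigma]$ has $\mu$-measure $\gtrsim\sigma$. On this set the two oracles disagree about $h$, each with margin at least $\sigma/2$. The contributions of $h$ to $\operatorname{Reg}(\pi)$ and $\operatorname{Reg}(\pi')$ therefore sum to $\gtrsim\sigma^2/K$.

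Sum over the $\lfloor K/2\rfloor$ pairs and average over the hypercube. Some $\pi$ has $\operatorname{Reg}(\pi)\gtrsim1/\lambda$, and (3) completes the proof. ∎

## Appendix C. Beyond $n=K^4$

**Proposition 10.** *For $n\ge K\ge K_0$, some tie-free count rule is valid under every exchangeable law and has $\mathcal E\lesssim K(K+\log n)/n$. This is $o((K/n)^{2/3})$ when $n/K^4\to\infty$.*

*Proof.* Let $s$ be a large constant multiple of $K(K+\log n)$, rounded up. Assume $k_\alpha+2s\le n$, since the claim is otherwise trivial. Take $\widehat\pi(c)$ and $\Delta$ as for the rounded rule.

Choose a nondecreasing 1-Lipschitz function $g$ that vanishes on $[t_0/2,2t_0]$, equals $-t_0/4$ below $t_0/4$, and equals $t_0/4$ above $4t_0$. With iid uniforms $U_i$, put
$$
V_i(h;c)=v+U_ig(v),\qquad v=v_{\widehat\pi(c)}(X_i,h).
$$
For each fixed $c$, this variable has bounded density under $\mu$. For $v\in[t_0/4,4t_0]$ this follows from Lemma 7(ii), and elsewhere it follows from the uniform noise. One count transfer changes $V$ by at most $2\Delta$.

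Let $\mathcal T$ be the event that, for every count vector and every interval of length $2\Delta$, at most $s$ of the $m$ rows have some $V_i(h;c)$ in that interval. This event is symmetric and uses no labels. On $\mathcal T$ use the score $-V$, and otherwise use $-A_h(X_i)$. Calibrate at rank $k_\alpha+s$.

In both cases the target's rank is within $s$ of its leave-self-out rank. This gives validity. Under $P_\pi$ it also gives overcoverage at most $(2s+1)/m$.

Each relevant interval lies in one of $O(n)$ fixed intervals of length $4\Delta$. For fixed $c$, the number of rows meeting one of these is binomial with mean $O(mK\Delta)=O(K^2)$. There are at most $m^K$ count vectors, so Chernoff's bound gives $\Pr(\mathcal T)\ge1-1/n$.

On $\mathcal T$, the prediction set equals that of the score $-v_{\widehat\pi}$ at the same rank whenever the latter's threshold $T$ lies in $I$. Lemma 9 therefore gives $\operatorname{Reg}\lesssim1/\lambda+(s/n)^2$, and (3) gives $\mathcal E\lesssim s/n$. ∎
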